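\documentclass[a4paper,conference,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\set}[1]{\mathcal{#1}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\E}[1]{\mathsf{E}\left[#1\right]}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}
\title{The Minimax Error Exponent of Mean-Based Outlier Tests\\ with a Positive Fraction of Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In universal outlier hypothesis testing, many length-$n$ sequences are observed. Most follow an unknown typical distribution $\pi$, and the task is to identify those that follow an unknown outlier distribution $\mu$. When the fraction of outliers vanishes, ranking the sequences by their relative entropy to the mean of all types can attain the optimal error exponent, which is twice the Bhattacharyya distance $B(\pi,\mu)$. This paper determines how far such tests can be improved when the fraction is a known constant $c\in(0,\frac12)$. It is assumed that the number of sequences tends to infinity subexponentially in $n$, and that $\pi$ and $\mu$ have full support on a finite alphabet with at least three letters. Among all tests that rank each sequence by an arbitrary function of that sequence and the mean, the best exponent that can be guaranteed for all pairs with $B(\pi,\mu)\ge b$ is found in closed form. It behaves as $2b(1-2\sqrt{c(1-c)})$ for small $b$ and stays below $\log\frac{1-c}{c}$ for all $b$. It is attained by a hyperbolic entropy score whose scale depends on $b$ and $c$. One scale, which depends only on $c$, gives a positive exponent for every pair, whereas relative entropy does so if and only if $c\le 1/e$. Finally, it is shown that, if the mean is taken over blocks of one, two, or three letters, then the largest fraction of $2B(\pi,\mu)$ that a single such test can guarantee for all pairs is $0$, $(1-2c)^2$, and $1$, respectively.
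\end{abstract}

\section{Introduction}
In \emph{outlier hypothesis testing}, as formulated by Li, Nitinawarat, and Veeravalli \cite{Li}, we are given $\M$ independent sequences $\Y_1,\ldots,\Y_\M$ of length $n$ over a finite alphabet $\set{Y}$. Exactly $\T<\M/2$ of them are independent and identically distributed (i.i.d.) according to the outlier distribution $\mu$, and the others are i.i.d.\ according to the typical distribution $\pi$. A test must name the $\T$ outliers. If both distributions are known, then the best error exponent is $2B(\pi,\mu)$ \cite[Prop.~7]{Li}, where
\begin{equation}
B(\pi,\mu)\triangleq-\log\sum_{y\in\set{Y}}\sqrt{\pi(y)\mu(y)}
\end{equation}
is the Bhattacharyya distance and logarithms are natural. A universal test knows neither distribution. The exponent of the generalized likelihood ratio test (GLRT) tends to $2B(\pi,\mu)$ as $\M\to\infty$ with $\T$ fixed \cite[Th.~10]{Li}, but this test searches over all candidate outlier sets. Later work has treated tests of low complexity \cite{Bu,Diao}, tests with a rejection option \cite{Zhou}, and sequential tests \cite{DiaoSeq}.

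Geiger, Koch, Mihaljevi\'c, and Toller \cite{Geiger}, motivated by dense sensor networks, let $\M$ and $\T$ grow with $n$. Their test $\delta_{\mathrm{mean}}$ computes the mean
\begin{equation}
\hat\nu_1\triangleq\frac1\M\sum_{j=1}^{\M}\mathsf{P}_{\Y_j}
\end{equation}
of the types $\mathsf{P}_{\Y_j}$ and selects the $\T$ sequences with the largest relative entropy $D(\mathsf{P}_{\Y_j}\|\hat\nu_1)$. It has exponent $2B(\pi,\mu)$ if $\T=o(\M)$ and $\M$ is superlinear and subexponential in $n$ \cite[Th.~1]{Geiger}. If the outliers form a fraction $c>0$, then $\hat\nu_1$ converges to $(1-c)\pi+c\mu$ instead of $\pi$. For this case, Geiger \emph{et al.} give a variational bound on the exponent \cite[eq.~(16)]{Geiger} and observe that it falls short of $2B(\pi,\mu)$. They then turn to a two-step test based on the median, which attains $2B(\pi,\mu)$ in the weaker sense of a typical error exponent \cite[Th.~2]{Geiger}.

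This leaves open how much of the loss is caused by the mean, and how much by the use of relative entropy. The mean is a convenient statistic, since a network can compute it by summation and each sensor can then evaluate its own score. We therefore call a test \emph{mean-based} if it ranks each sequence by some function of that sequence and of $\hat\nu_1$, and we optimize over all such functions.

Suppose that $c\in(0,\frac12)$ is known, $|\set{Y}|\ge3$, both distributions have full support, and $\M\to\infty$ subexponentially in $n$. We show that the best exponent that a mean-based test can guarantee for all pairs with $B(\pi,\mu)\ge b$ is
\begin{equation}\label{eq:E}
E_c(b)\triangleq-2\log\left(e^{-b}+\frac{1-\sqrt{1-4c(1-c)(1-e^{-2b})}}{2\sqrt{c(1-c)}}\right).
\end{equation}
This is smaller than $\log\frac{1-c}{c}$, however far apart the distributions are. The optimal test replaces the logarithm in relative entropy by an inverse hyperbolic sine, with a scale that depends on $b$ and $c$. The scale for $b=0$ gives a test that needs no knowledge of the separation and has the best possible worst-case ratio of exponent to squared Hellinger distance. The test $\delta_{\mathrm{mean}}$ has a strictly smaller ratio for every $c$, and for $c>1/e$ its error probability can tend to one. We also find the largest fraction of $2B(\pi,\mu)$ that can be guaranteed when the mean is taken over blocks of letters. Our converse results concern mean-based tests and do not apply to the GLRT or to median-based tests.

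Several ingredients come from earlier work. Minimax tests built from a least favorable pair go back to Huber \cite{Huber}, and the universally achievable fraction of an exponent is the criterion of Feder and Merhav \cite{Feder}. Our score is a weighted form of the hyperbolic entropy that Ghai, Hazan, and Singer \cite{Ghai} introduced as a regularizer for online learning. The constant $1/e$ comes from the bound of Majani and Rumsey \cite{Majani} on capacity-achieving inputs of binary-input channels. That a pooled histogram gives no positive exponent between populations with the same mixture is also seen in the work of Chen and Wang \cite{Chen} on anonymous detection. Lower bounds for score-based outlier removal, with Gaussian estimation error as the criterion, appear in \cite{Tian}. We are not aware of an earlier converse for the error exponent of the class of mean-based tests.

Section~\ref{sec:setup} defines the model and the class of tests. Section~\ref{sec:mean} presents the minimax exponent and compares the optimal score with relative entropy. Section~\ref{sec:higher} treats means over blocks. Section~\ref{sec:numerical} evaluates the results numerically, and Section~\ref{sec:complexity} discusses complexity and open questions. All proofs are in the appendices.

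\section{Setup}\label{sec:setup}
The following assumptions hold throughout. The alphabet $\set{Y}=\{1,\ldots,|\set{Y}|\}$ is finite, with $|\set{Y}|\ge3$. A \emph{pair} $(\pi,\mu)$ consists of two distinct distributions of full support on $\set{Y}$. For a known constant $c\in(0,\frac12)$, the numbers of sequences and outliers satisfy
\begin{equation}\label{eq:growth}
\M_n\to\infty,\qquad \log\M_n=o(n),\qquad \T_n=\lfloor c\M_n\rfloor.
\end{equation}
We write
\begin{equation}
\bar c\triangleq1-c,\qquad \gamma\triangleq1-2c,\qquad \sigma\triangleq2\sqrt{c\bar c}
\end{equation}
so that $\gamma^2+\sigma^2=1$.

Let $\epsilon_n(\delta;\pi,\mu)$ be the probability that the test $\delta$ does not return the outlier set, maximized over all outlier sets of size $\T_n$. The error exponent is
\begin{equation}
\alpha(\delta;\pi,\mu)\triangleq\varliminf_{n\to\infty}-\frac1n\log\epsilon_n(\delta;\pi,\mu).
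\end{equation}
We use the limit inferior because our scores may depend on $n$. With the limit superior of \cite{Geiger}, a test could serve different pairs along different subsequences. Revealing the labels of all sequences except one outlier and one typical sequence shows that $\alpha(\delta;\pi,\mu)\le2B(\pi,\mu)$ for every test.

Fix $\ell\ge1$ and cut each sequence into $\lfloor n/\ell\rfloor$ disjoint blocks of length $\ell$. Let $\hat\nu_\ell$ be the empirical distribution on $\set{Y}^\ell$ of the blocks of all $\M_n$ sequences. It converges in probability to
\begin{equation}
\nu_\ell\triangleq\bar c\,\pi^{\otimes\ell}+c\,\mu^{\otimes\ell}
\end{equation}
and we abbreviate $\nu_1$ by $\nu$. A \emph{mean-based test of order $\ell$} assigns to sequence $j$ a real score $s_n(\Y_j,\hat\nu_\ell)$ and returns the $\T_n$ sequences with the largest scores. Ties are broken in favor of the smaller index. The function $s_n$ is arbitrary. In particular, it may be discontinuous and may depend on $n$, $\M_n$, and $c$, but not on $(\pi,\mu)$. We denote the class of these tests by $\set{D}_\ell$. Thus $\delta_{\mathrm{mean}}\in\set{D}_1$.

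Where a formula for a score is infinite or undefined, we set the score to zero. For the scores used below, this does not happen when $\hat\nu_\ell$ is close to $\nu_\ell$.

\section{Mean-Based Tests}\label{sec:mean}
We begin with the obstruction. If the mean does not change when two letters are exchanged, then a test cannot learn from it which of these letters points to an outlier.

\begin{lemma}\label{lem:converse}
Let $(\tilde\pi,\tilde\mu)$ be obtained from the pair $(\pi,\mu)$ by exchanging the letters $1$ and $2$, and assume that both pairs have the same $\nu_\ell$. Then every $\delta\in\set{D}_\ell$ satisfies
\begin{equation}
\min\{\alpha(\delta;\pi,\mu),\,\alpha(\delta;\tilde\pi,\tilde\mu)\}\le2B(\tilde\pi,\mu).
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

For $\ell=1$, we apply the lemma to full-support approximations of
\begin{equation}\label{eq:lfp}
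\mu=\Bigl(\frac ac,\;0,\;1-\frac ac\Bigr),\qquad \pi=\Bigl(0,\;\frac a{\bar c},\;1-\frac a{\bar c}\Bigr),\qquad 0<a<c.
\end{equation}
Here only outliers emit the letter $1$, only typical sequences emit the letter $2$, and the letter $3$ acts as an erasure. Nevertheless, $\nu=(a,a,1-2a)$ is symmetric in the first two letters.

This example is least favorable. To state a matching test, define for $\tau>0$
\begin{equation}\label{eq:score}
S_\tau(Q,\omega)\triangleq\sum_{y\in\set{Y}}\left(Q(y)\arsinh\frac{Q(y)}{\tau\omega(y)}-\sqrt{Q(y)^2+\tau^2\omega(y)^2}\right).
\end{equation}
For $b\ge0$, let
\begin{equation}\label{eq:tau}
\beta\triangleq e^{-b},\qquad r\triangleq\sqrt{\gamma^2+\sigma^2\beta^2},\qquad \tau_b\triangleq\frac{\sigma^2\beta^2}{\gamma r(1-r+\sigma\beta)}
\end{equation}
and let $\delta_b\in\set{D}_1$ be the test with the scores $S_{\tau_b}(\mathsf{P}_{\Y_j},\hat\nu_1)$.

\begin{theorem}\label{thm:minimax}
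Under the assumptions of Section~\ref{sec:setup}, for every $b>0$,
\begin{equation}
\max_{\delta\in\set{D}_1}\;\inf_{(\pi,\mu)\colon B(\pi,\mu)\ge b}\alpha(\delta;\pi,\mu)=E_c(b)
\end{equation}
where $E_c(b)$ is given by \eqref{eq:E}. The maximum is attained by $\delta_b$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:minimax}.
\end{IEEEproof}

In the notation of \eqref{eq:tau}, we have $E_c(b)=-2\log(\beta+(1-r)/\sigma)$. The argument of the logarithm has derivative $1-\sigma\beta/r>0$ with respect to $\beta$. Hence $E_c$ is strictly increasing, and
\begin{equation}\label{eq:limits}
\lim_{b\downarrow0}\frac{E_c(b)}{2b}=1-2\sqrt{c\bar c},\qquad \lim_{b\to\infty}E_c(b)=\log\frac{\bar c}{c}.
\end{equation}
By the first limit, a small outlier fraction $c$ causes a worst-case relative loss of order $\sqrt c$ for close distributions. By the second, no test in $\set{D}_1$ attains a fixed positive fraction of $2B(\pi,\mu)$ for all pairs. Thus no choice of score extends \cite[Th.~1]{Geiger} to a positive fraction of outliers, even up to a constant factor.

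The test $\delta_b$ is tuned to the separation $b$. If no separation is known, then one can use $\delta_0$, whose scale is $\tau_0=\sigma/\gamma$. Its guarantee is in terms of the squared Hellinger distance
\begin{equation}
H^2(\pi,\mu)\triangleq\sum_{y\in\set{Y}}\bigl(\sqrt{\pi(y)}-\sqrt{\mu(y)}\bigr)^2=2\bigl(1-e^{-B(\pi,\mu)}\bigr)
\end{equation}
which agrees with $2B(\pi,\mu)$ to first order for close distributions.

\begin{theorem}\label{thm:universal}
Under the assumptions of Section~\ref{sec:setup}, for every pair $(\pi,\mu)$,
\begin{equation}\label{eq:universal}
\alpha(\delta_0;\pi,\mu)\ge\bigl(1-2\sqrt{c\bar c}\bigr)H^2(\pi,\mu).
\end{equation}
No test in $\set{D}_1$ satisfies \eqref{eq:universal} for all pairs with a larger constant.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:minimax}.
\end{IEEEproof}

As $b\to\infty$, the scale $\tau_b$ tends to zero and $S_{\tau_b}(Q,\omega)+1-\log(2/\tau_b)$ tends to $D(Q\|\omega)$. So $\delta_{\mathrm{mean}}$ is the limiting member of our family, tuned to infinitely distant distributions. The next theorem shows what this tuning costs.

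\begin{theorem}\label{thm:kl}
Under the assumptions of Section~\ref{sec:setup}, the following holds. If $c>1/e$, then there is a pair for which $\epsilon_n(\delta_{\mathrm{mean}};\pi,\mu)\to1$. If $c\le1/e$, then $\alpha(\delta_{\mathrm{mean}};\pi,\mu)>0$ for every pair, but
\begin{equation}\label{eq:kappa}
\inf_{(\pi,\mu)}\frac{\alpha(\delta_{\mathrm{mean}};\pi,\mu)}{H^2(\pi,\mu)}\le\kappa(c)\triangleq
\begin{cases}1-2\sqrt c,& c\le e^{-2}\\ 1+ec\log c,& e^{-2}<c\le e^{-1}\end{cases}
\end{equation}
and $\kappa(c)<1-2\sqrt{c\bar c}$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:kl}.
\end{IEEEproof}

Replacing relative entropy by $S_{\tau_0}$ thus raises the tolerable outlier fraction from $1/e$ to any value below $\frac12$.

\section{Mean-Based Tests of Higher Order}\label{sec:higher}
Means over blocks reveal more about the pair. With $d=\mu-\pi$, we have $\pi=\nu-cd$ and $\mu=\nu+\bar cd$, and therefore
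\begin{align}
\nu_2&=\nu^{\otimes2}+c\bar c\,d^{\otimes2}\label{eq:mom2}\\
\nu_3(y,y,y)&=\nu(y)^3+3c\bar c\,\nu(y)d(y)^2+c\bar c\gamma\,d(y)^3.\label{eq:mom3}
\end{align}
So $\nu_2$ determines $\nu$ and $\pm d$, and $\nu_3$ also determines the sign. The latter is an instance of the known identifiability of two-component mixtures from three samples per group; see, e.g., \cite{Vandermeulen}. At order two, the pair can be confused only with its \emph{reflection}
\begin{equation}\label{eq:reflection}
\pi'\triangleq2\nu-\pi=\gamma\pi+2c\mu,\qquad \mu'\triangleq2\nu-\mu=(1+\gamma)\pi-\gamma\mu
\end{equation}
and only if $\mu'$ is nonnegative. The following inequality bounds the cost of this ambiguity.

\begin{lemma}\label{lem:reflection}
If $\mu'\ge0$, then
\begin{equation}\label{eq:reflineq}
B(\pi',\mu)+B(\pi,\mu')\ge\gamma^2\bigl(B(\pi,\mu)+B(\pi',\mu')\bigr).
\end{equation}
\end{lemma}
\begin{IEEEproof}
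See Appendix~\ref{app:reflection}.
\end{IEEEproof}

This allows us to determine the universally achievable fraction of the optimal exponent at every order.

\begin{theorem}\label{thm:higher}
Under the assumptions of Section~\ref{sec:setup},
\begin{equation}
\max_{\delta\in\set{D}_\ell}\;\inf_{(\pi,\mu)}\frac{\alpha(\delta;\pi,\mu)}{2B(\pi,\mu)}=
\begin{cases}0,&\ell=1\\(1-2c)^2,&\ell=2\\1,&\ell\ge3.\end{cases}
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:higher}.
\end{IEEEproof}

Three is thus the smallest order at which a mean-based test attains $2B(\pi,\mu)$ for all pairs. In contrast to \cite[Th.~2]{Geiger}, this is an ordinary error exponent rather than a typical one. That theorem, however, also covers bounded $\M_n$, which \eqref{eq:growth} excludes.

\section{Numerical Results}\label{sec:numerical}
Table~\ref{tab:values} evaluates the closed-form expressions above. With one percent of outliers, every test of order one loses about a fifth of the optimal exponent on some close pairs. The best test of order two loses at most four percent on any pair. At $c=0.3$, the worst-case constant of $\delta_0$ is more than four times that of $\delta_{\mathrm{mean}}$.

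\begin{table}[ht]
\centering
\caption{Worst-case ratios, rounded to three decimals}
\label{tab:values}
\begin{tabular}{lccccc}
\hline
Outlier fraction $c$ & 0.01 & 0.1 & 0.2 & 0.3 & 0.4\\
\hline
$\alpha/H^2$ for $\delta_{\mathrm{mean}}$, upper bound (Theorem~\ref{thm:kl}) & 0.800 & 0.368 & 0.125 & 0.018 & 0\\
$\alpha/H^2$ for $\delta_0$ (Theorem~\ref{thm:universal}) & 0.801 & 0.400 & 0.200 & 0.083 & 0.020\\
$E_c(b)/(2b)$ at $b=1$ (Theorem~\ref{thm:minimax}) & 0.788 & 0.429 & 0.245 & 0.119 & 0.033\\
$\alpha/(2B)$ at order two (Theorem~\ref{thm:higher}) & 0.960 & 0.640 & 0.360 & 0.160 & 0.040\\
\hline
\end{tabular}
\end{table}

\section{Computational Complexity and Open Questions}\label{sec:complexity}
The test $\delta_b$ has the same complexity as $\delta_{\mathrm{mean}}$. Given the types, it takes $\set{O}(\M_n|\set{Y}|)$ operations to compute the mean and the scores, and $\set{O}(\M_n\log\M_n)$ operations to sort the scores. The tests of order $\ell=2,3$ in Appendix~\ref{app:higher} average vectors with $|\set{Y}|^\ell$ entries. They also solve one fitting problem in $2|\set{Y}|$ variables, whose dimension depends on neither $n$ nor $\M_n$.

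Two questions remain open. We do not know whether a single test in $\set{D}_1$ attains $E_c(B(\pi,\mu))$ for all pairs simultaneously. Furthermore, our achievability proofs also apply to binary alphabets, but the example \eqref{eq:lfp} needs three letters, and we have not determined the binary minimax exponent.

\appendices

\section{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
We drop the subscript of $\M_n$ and $\T_n$ and take $n$ large. Consider two hypotheses. Under the first, the pair is $(\pi,\mu)$ and the outlier set is $\{1\}\cup\{3,\ldots,\T+1\}$. Under the second, the pair is $(\tilde\pi,\tilde\mu)$ and the outlier set is $\{2\}\cup\{3,\ldots,\T+1\}$. Let $\mathbf{N}$ be the vector that counts how often each element of $\set{Y}^\ell$ occurs among the blocks of $\Y_3,\ldots,\Y_\M$.

We first find a value of $\mathbf{N}$ that has probability $e^{-o(n)}$ under both hypotheses. With $m=\lfloor n/\ell\rfloor$, the vector $\mathbf{N}$ counts $n_1=m(\T-1)$ outlier blocks and $n_0=m(\M-\T-1)$ typical blocks. Choose an integer vector $\mathbf{k}$ with sum $n_0+n_1$ that differs from $(n_0+n_1)\nu_\ell$ by at most one in each entry. Likewise, choose an integer vector $\mathbf{k}_1$ with sum $n_1$ that differs from $n_1\mu^{\otimes\ell}$ by at most one in each entry, and put $\mathbf{k}_0=\mathbf{k}-\mathbf{k}_1$. We have
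\begin{equation}
(n_0+n_1)\nu_\ell-n_1\mu^{\otimes\ell}-n_0\pi^{\otimes\ell}=m(c\M-\T+\gamma)\bigl(\mu^{\otimes\ell}-\pi^{\otimes\ell}\bigr)
\end{equation}
and $0\le c\M-\T+\gamma\le2$. Hence
\begin{equation}
\mathbf{k}_0/n_0=\pi^{\otimes\ell}+\set{O}(1/\M),\qquad \mathbf{k}_1/n_1=\mu^{\otimes\ell}+\set{O}(1/\M).
\end{equation}
Since $\pi$ and $\mu$ have full support, both vectors are types for large $n$. Their relative entropies to $\pi^{\otimes\ell}$ and $\mu^{\otimes\ell}$, respectively, are at most the corresponding $\chi^2$-divergences, which are $\set{O}(\M^{-2})$.

For $L$ i.i.d.\ samples from a distribution $P$ on an alphabet $\set{Z}$, each type $Q$ has probability between $(L+1)^{-|\set{Z}|}e^{-LD(Q\|P)}$ and $e^{-LD(Q\|P)}$ \cite[Th.~11.1.4]{Cover}. Under the first hypothesis, this and \eqref{eq:growth} give
\begin{equation}\label{eq:overlap}
\Pr(\mathbf{N}=\mathbf{k})\ge(n\M+1)^{-2|\set{Y}|^\ell}e^{-\set{O}(n/\M)}=e^{-o(n)}.
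\end{equation}
The vector $\mathbf{k}$ depends on the pair only through $\nu_\ell$, so \eqref{eq:overlap} also holds under the second hypothesis.

On the event $\mathbf{N}=\mathbf{k}$, the mean $\hat\nu_\ell$ is a function of $(\Y_1,\Y_2)$. There is thus a set $\set{A}_n\subseteq(\set{Y}^2)^n$ such that, on this event, sequence $1$ is ranked above sequence $2$ if and only if $(\Y_1,\Y_2)\in\set{A}_n$. A correct decision requires this order under the first hypothesis and the opposite order under the second. Put $P=\mu\otimes\pi$ and $\tilde P=\tilde\pi\otimes\tilde\mu$. Since $\mathbf{N}$ is independent of $(\Y_1,\Y_2)$,
\begin{equation}\label{eq:twopoint}
\epsilon_n(\delta;\pi,\mu)+\epsilon_n(\delta;\tilde\pi,\tilde\mu)\ge e^{-o(n)}\Bigl(P^{\otimes n}(\set{A}_n^{\mathrm{c}})+\tilde P^{\otimes n}(\set{A}_n)\Bigr).
\end{equation}
By Chernoff's theorem \cite[Sec.~11.9]{Cover}, for any sets $\set{A}_n$ the sum in parentheses is at least $e^{-nC-o(n)}$, where $C=-\log\min_{0\le t\le1}\sum P^t\tilde P^{1-t}$.

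Let $J(t)=\sum_y\mu(y)^t\tilde\pi(y)^{1-t}$. Exchanging the letters $1$ and $2$ gives $\sum_y\pi(y)^t\tilde\mu(y)^{1-t}=J(1-t)$, so
\begin{equation}
\sum P^t\tilde P^{1-t}=J(t)J(1-t).
\end{equation}
The left-hand side is convex in $t$, and the right-hand side is symmetric about $t=\frac12$. The minimum is therefore attained at $t=\frac12$, and $C=2B(\tilde\pi,\mu)$. By \eqref{eq:twopoint}, the two error exponents cannot both exceed $C$.\hfill$\blacksquare$

\section{Proof of Theorems~\ref{thm:minimax} and~\ref{thm:universal}}\label{app:minimax}
We first reduce achievability to an inequality between distributions. Fix a pair $(\pi,\mu)$. For a bounded function $f$ of distributions on $\set{Y}$, let
\begin{equation}
\Gamma(f)\triangleq\inf_{Q_1}\{D(Q_1\|\mu)+f(Q_1)\}+\inf_{Q_2}\{D(Q_2\|\pi)-f(Q_2)\}.
\end{equation}
Note that $\Gamma$ is continuous under uniform convergence of $f$.

\begin{lemma}\label{lem:achieve}
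Let $\delta\in\set{D}_\ell$ have scores of the form $s(\mathsf{P}_{\Y_j},\hat\nu_\ell)$. If $\varliminf_{k}\Gamma(s(\cdot,\omega_k))\ge E$ for every sequence of distributions $\omega_k\to\nu_\ell$, then $\alpha(\delta;\pi,\mu)\ge E$.
\end{lemma}
\begin{IEEEproof}
The argument follows that of \cite[App.~A]{Geiger}. Given $\varepsilon>0$, there is an $\eta>0$ such that $\Gamma(s(\cdot,\omega))\ge E-\varepsilon$ whenever $\|\omega-\nu_\ell\|_\infty\le2\eta$. Each entry of $\hat\nu_\ell$ is an average of $\lfloor n/\ell\rfloor\M_n$ independent indicators, and its expectation is within $1/\M_n$ of the corresponding entry of $\nu_\ell$. For large $n$, Hoeffding's inequality gives
\begin{equation}
\Pr\bigl(\|\hat\nu_\ell-\nu_\ell\|_\infty>2\eta\bigr)\le2|\set{Y}|^\ell\exp\bigl(-2\eta^2\lfloor n/\ell\rfloor\M_n\bigr)
\end{equation}
which decays superexponentially in $n$.

An error requires an outlier $i$ and a typical sequence $j$ with $s(\mathsf{P}_{\Y_j},\hat\nu_\ell)\ge s(\mathsf{P}_{\Y_i},\hat\nu_\ell)$. If $\|\hat\nu_\ell-\nu_\ell\|_\infty\le2\eta$, then this implies
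\begin{equation}
D(\mathsf{P}_{\Y_i}\|\mu)+D(\mathsf{P}_{\Y_j}\|\pi)\ge E-\varepsilon.
\end{equation}
By a union bound over $i$, $j$, and the two types, the probability that this holds for some $i$ and $j$ is at most $\M_n^2(n+1)^{2|\set{Y}|}e^{-n(E-\varepsilon)}$. The lemma follows from \eqref{eq:growth} upon letting $\varepsilon\downarrow0$.
\end{IEEEproof}

\subsection{Achievability}
Fix $b\ge0$ and an arbitrary pair $(\pi,\mu)$. Since $\nu$ has full support, $S_{\tau_b}(\cdot,\omega)$ converges uniformly to $f\triangleq S_{\tau_b}(\cdot,\nu)$ as $\omega\to\nu$. By Lemma~\ref{lem:achieve}, $\alpha(\delta_b;\pi,\mu)\ge\Gamma(f)$.

To bound $\Gamma(f)$, define the positive constants
\begin{equation}
u\triangleq\frac{1-\gamma/r}2,\qquad v\triangleq\frac{1+\gamma/r}2,\qquad G\triangleq\frac{1-r+\sigma\beta}2,\qquad t\triangleq\frac{\tau_b}2.
\end{equation}
By \eqref{eq:tau}, they satisfy
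\begin{equation}\label{eq:constants}
v^2-u^2=v-u,\qquad 2\sqrt{uv}=\frac{\sigma\beta}r,\qquad t=\frac{uv}{G(v-u)},\qquad E_c(b)=\log\frac{c\bar c}{G^2}.
\end{equation}
We suppress the argument $y$ and put $x=c\mu$ and $z=\bar c\pi$, so that $\nu=x+z$. Let
\begin{equation}
W\triangleq\sqrt{(x+z)(v^2x+u^2z)},\qquad a_0\triangleq\frac{uz}{vG},\qquad a_1\triangleq\frac{vx}{uG}.
\end{equation}
By \eqref{eq:constants}, we have $a_0=t(v^2-u^2)z/v^2$ and $a_1=t(v^2-u^2)x/u^2$. Consequently,
\begin{equation}\label{eq:proportional}
t\nu-a_0=\frac t{v^2}(v^2x+u^2z),\qquad t\nu+a_1=\frac t{u^2}(v^2x+u^2z).
\end{equation}

We use three elementary facts. For $q\ge0$, for $a,a'>0$, and for real $h$,
\begin{align}
q\arsinh(q/a)-\sqrt{q^2+a^2}&=\max_h\{qh-a\cosh h\}\label{eq:dual}\\
qh&\le q\log(q/a)-q+ae^h\label{eq:fenchel}\\
\min_h\{ae^h+a'e^{-h}\}&=2\sqrt{aa'}.\label{eq:amgm}
\end{align}
For the typical sequence, we apply \eqref{eq:dual}, then \eqref{eq:fenchel} with $a=a_0$, and then \eqref{eq:amgm} and \eqref{eq:proportional}. This gives
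\begin{align}
f(Q_2)&=\sum_y\max_h\bigl\{Q_2h-t\nu e^h-t\nu e^{-h}\bigr\}\nonumber\\
&\le\sum_y\Bigl(Q_2\log\frac{Q_2}{a_0}-Q_2-\min_h\bigl\{(t\nu-a_0)e^h+t\nu e^{-h}\bigr\}\Bigr)\nonumber\\
&=D(Q_2\|\pi)+\log\frac{vG}{u\bar c}-1-\frac{2t}v\sum_yW.\label{eq:typ}
\end{align}
For the outlier, we apply \eqref{eq:fenchel} with $a=a_1$ and with $-h$ in place of $h$. This gives
\begin{align}
-f(Q_1)&=\sum_y\min_h\bigl\{-Q_1h+t\nu e^h+t\nu e^{-h}\bigr\}\nonumber\\
&\le\sum_y\Bigl(Q_1\log\frac{Q_1}{a_1}-Q_1+\min_h\bigl\{t\nu e^h+(t\nu+a_1)e^{-h}\bigr\}\Bigr)\nonumber\\
&=D(Q_1\|\mu)+\log\frac{uG}{vc}-1+\frac{2t}u\sum_yW.\label{eq:out}
\end{align}
Adding \eqref{eq:typ} and \eqref{eq:out}, and using $t(1/u-1/v)=1/G$, we obtain
\begin{equation}\label{eq:GammaW}
\Gamma(f)\ge E_c(b)+2-\frac2G\sum_yW.
\end{equation}

It remains to bound $W$. Let $\lambda\triangleq(\sqrt v-\sqrt u)^2=1-\sigma\beta/r>0$. We have $W^2=(vx+uz)^2+(v-u)^2xz$ and $(v-u)^2=\lambda(\lambda+4\sqrt{uv})$. Hence
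\begin{equation}
\bigl(vx+uz+\lambda\sqrt{xz}\bigr)^2-W^2=2\lambda\sqrt{xz}\,\bigl(\sqrt{vx}-\sqrt{uz}\bigr)^2\ge0.
\end{equation}
Thus $W\le vx+uz+\lambda\sqrt{xz}$, and summing over $y$ yields
\begin{equation}\label{eq:Wbound}
\sum_yW\le vc+u\bar c+\frac{\lambda\sigma}2e^{-B(\pi,\mu)}=G-\frac{\lambda\sigma}2\bigl(\beta-e^{-B(\pi,\mu)}\bigr).
\end{equation}
The equality holds because $2(vc+u\bar c)=1-\gamma^2/r$ and $\lambda\sigma\beta=\sigma\beta-\sigma^2\beta^2/r$ add up to $2G$. Combining \eqref{eq:GammaW} and \eqref{eq:Wbound}, we find that, for every pair,
\begin{equation}\label{eq:tangent}
\alpha(\delta_b;\pi,\mu)\ge E_c(b)+\frac{\lambda\sigma}G\bigl(e^{-b}-e^{-B(\pi,\mu)}\bigr).
\end{equation}
If $B(\pi,\mu)\ge b$, then the right-hand side is at least $E_c(b)$, as claimed in Theorem~\ref{thm:minimax}. For $b=0$, we have $r=1$, $G=\sigma/2$, $\lambda=1-\sigma$, and $E_c(0)=0$, so \eqref{eq:tangent} becomes \eqref{eq:universal}.

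\subsection{Converse}
Let $\delta\in\set{D}_1$ and $b'>b>0$. Let $\beta$ and $r$ be as in \eqref{eq:tau} with $b'$ in place of $b$, and put $a=(1-r)/2$. Since $\gamma<r<1$, we have $0<a<c$. Moreover,
\begin{equation}
(c-a)(\bar c-a)=\frac{r^2-\gamma^2}4=c\bar c\beta^2.
\end{equation}
The distributions \eqref{eq:lfp}, extended by zeros to $\set{Y}$, therefore satisfy
\begin{equation}
\sum_y\sqrt{\pi(y)\mu(y)}=\beta,\qquad \sum_y\sqrt{\tilde\pi(y)\mu(y)}=\beta+\frac a{\sqrt{c\bar c}}=\beta+\frac{1-r}\sigma.
\end{equation}
That is, $B(\pi,\mu)=b'$ and $2B(\tilde\pi,\mu)=E_c(b')$.

Now mix both distributions with the uniform distribution on $\set{Y}$, giving the latter weight $\varepsilon$. The resulting pair has full support, and its $\nu$ is still symmetric in the letters $1$ and $2$. For small $\varepsilon$, this pair and its exchanged version both have Bhattacharyya distance larger than $b$. Applying Lemma~\ref{lem:converse} and letting $\varepsilon\downarrow0$ gives
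\begin{equation}
\inf_{(\pi,\mu)\colon B(\pi,\mu)\ge b}\alpha(\delta;\pi,\mu)\le E_c(b').
\end{equation}
Letting $b'\downarrow b$ completes the proof of Theorem~\ref{thm:minimax}.

Finally, suppose that $\delta\in\set{D}_1$ satisfies $\alpha(\delta;\pi,\mu)\ge KH^2(\pi,\mu)$ for all pairs and some $K>0$. Then Theorem~\ref{thm:minimax} gives $2K(1-e^{-b})\le E_c(b)$ for all $b>0$. By \eqref{eq:limits}, $K\le1-2\sqrt{c\bar c}$. This completes the proof of Theorem~\ref{thm:universal}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:kl}}\label{app:kl}
Suppose that $D(Q_2\|\nu)>D(Q_1\|\nu)$. Condition on one outlier and one typical sequence having prescribed types that tend to $Q_1$ and $Q_2$, respectively. Since $\M_n\to\infty$, the mean $\hat\nu_1$ still converges in probability to $\nu$, so the conditional error probability tends to one. By the lower bound on the probability of a type,
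\begin{equation}\label{eq:klupper}
\alpha(\delta_{\mathrm{mean}};\pi,\mu)\le D(Q_1\|\mu)+D(Q_2\|\pi).
\end{equation}
If $D(\pi\|\nu)>D(\mu\|\nu)$, then the unconditional error probability tends to one by the law of large numbers.

Let $P_x=(x,\frac{1-x}2,\frac{1-x}2)$, extended by zeros to $\set{Y}$. For small $z>0$, take $\pi=P_0$ and $\mu=P_z$, so that $\nu=P_{cz}$. All relative entropies below are finite, and they vary continuously when $\pi$ and $\mu$ are mixed with a small multiple of the uniform distribution. The strict inequalities that we obtain thus carry over to pairs of full support. For fixed $x\ge0$ and $x'>0$,
\begin{equation}
D(P_{xz}\|P_{x'z})=\Bigl(x\log\frac x{x'}-x+x'\Bigr)z+\set{O}(z^2),\qquad H^2(\pi,\mu)=z+\set{O}(z^2).
\end{equation}
In particular, $D(\pi\|\nu)-D(\mu\|\nu)=(1+\log c)z+\set{O}(z^2)$. For $c>1/e$ and small $z$ this is positive, which proves the first claim.

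Now let $c\le1/e$. Put $q=\max\{e,c^{-1/2}\}$ and take any $\theta>cq(\log q-1)\ge0$. Let $Q_1=P_{cqz}$, and let $Q_2$ be a distribution on the letters $2$ and $3$ with $D(Q_2\|\pi)=\theta z$. For small $z$,
\begin{equation}
D(Q_2\|\nu)=\theta z-\log(1-cz)>\bigl(cq(\log q-1)+c\bigr)z+\set{O}(z^2)=D(Q_1\|\nu).
\end{equation}
The right-hand side of \eqref{eq:klupper} equals $(cq\log(cq)-cq+1+\theta)z+\set{O}(z^2)$. We divide by $H^2(\pi,\mu)$, let $z\downarrow0$, and then let $\theta\downarrow cq(\log q-1)$. This bounds the infimum in \eqref{eq:kappa} by $1+cq(\log(cq^2)-2)=\kappa(c)$.

The inequality $\kappa(c)<1-2\sqrt{c\bar c}$ is immediate for $c\le e^{-2}$. For $c=e^{-x}$ with $1\le x\le2$, it is equivalent to $(e^x-1)/x^2<e^2/4$. This holds at $x=1$ and at $x=2$, and the left-hand side is convex, since each term of its series $1/x+1/2+x/6+\cdots$ is.

It remains to show that the exponent is positive for $c\le1/e$. We need $D(\mu\|\nu)>D(\pi\|\nu)$. This is a form of the bound of Majani and Rumsey \cite{Majani}, and we include a proof. We have $D(\mu\|\nu)-D(\pi\|\nu)=\sum_y\nu(y)F\bigl(c\mu(y)/\nu(y)\bigr)$, where
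\begin{equation}
F(\eta)\triangleq\frac\eta c\log\frac\eta c-\frac{1-\eta}{\bar c}\log\frac{1-\eta}{\bar c}-\frac{\eta-c}{c\bar c}.
\end{equation}
The function $F$ is strictly convex on $[0,\bar c]$ and concave on $[\bar c,1]$. Moreover, $F(c)=F'(c)=0$ and $F(1)=(\log(1/c)-1)/c\ge0$. Hence $F>0$ on $(0,1)\setminus\{c\}$, which gives $D(\mu\|\nu)>D(\pi\|\nu)$.

By continuity, there is thus an $\varepsilon>0$ such that, for large $n$, the test is correct whenever every type is within $\varepsilon$ of its generating distribution in each entry. By Hoeffding's inequality, this fails with probability at most $2|\set{Y}|\M_ne^{-2n\varepsilon^2}$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:reflection}}\label{app:reflection}
Put $g=\gamma^2$, $\zeta=1-g$, and $\rho=\sqrt{\gamma/(1+\gamma)}$. Expectations are with respect to $\nu$. With $h=(\mu-\pi)/\nu$, we have $\E{h}=0$ and
\begin{equation}
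\mu=\nu(1+\bar ch),\quad \mu'=\nu(1-\bar ch),\quad \pi=\nu(1-ch),\quad \pi'=\nu(1+ch).
\end{equation}
Since $|\bar ch|\le1$, we can define angles $u$ and $w$, which depend on $y$, by $u+w=\arcsin(\bar ch)$ and $u-w=\arcsin(ch)$. Then $\cos u>0$, $\cos w>0$, and
\begin{equation}\label{eq:angles}
2\sin u\cos w=h,\qquad 2\cos u\sin w=\gamma h,\qquad \tan w=\gamma\tan u.
\end{equation}
From $\cos(u+w)\ge0$ we get $\tan u\tan w\le1$. Hence $\tan^2u\le1/\gamma$ and $|\sin w|\le\rho$.

Let $X=\E{\cos u}$, $Z=\E{\sin w}$, $X'=\E{\cos w}$, and $Z'=\E{\sin u}$. The identity $\sqrt{1+\sin\phi}=\cos\frac\phi2+\sin\frac\phi2$, valid on the range of $\arcsin$, gives
\begin{equation}
e^{-B(\pi,\mu)}=X+Z,\quad e^{-B(\pi',\mu')}=X-Z,\quad e^{-B(\pi',\mu)}=X'+Z',\quad e^{-B(\pi,\mu')}=X'-Z'.
\end{equation}
With $R\triangleq X^2-Z^2$, the claim \eqref{eq:reflineq} is therefore equivalent to
\begin{equation}\label{eq:goal}
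X'^2-Z'^2\le R^g.
\end{equation}

By \eqref{eq:reflection}, the condition $\mu'\ge0$ means that $\pi\ge\rho^2\mu$. Symmetrically, $\mu\ge0$ means that $\pi'\ge\rho^2\mu'$. Hence $X\pm Z\ge\rho$. By \eqref{eq:angles} and $\E{h}=0$, we also have $Z=\E{(1-\cos u)\sin w}$. It follows that
\begin{equation}\label{eq:Zbounds}
\rho\le X\le1,\qquad |Z|\le X-\rho,\qquad |Z|\le\rho(1-X).
\end{equation}
Let $N\triangleq g+\zeta X^2$ and $\Delta\triangleq g\zeta(1-X^2)^2/N$. We shall prove the three bounds
\begin{align}
X'^2&\le\zeta+gX^2-\Delta\label{eq:b1}\\
-Z'^2&\le-gZ^2+\tfrac16\Delta\label{eq:b2}\\
\zeta+gR-\tfrac56\Delta&\le R^g.\label{eq:b3}
\end{align}
Adding the first two and applying the third gives \eqref{eq:goal}.

\emph{Proof of \eqref{eq:b1}.} By \eqref{eq:angles}, $\cos w=\cos u/\sqrt{g+\zeta\cos^2u}$. The map $x\mapsto x/\sqrt{g+\zeta x^2}$ is concave on $[0,1]$. By Jensen's inequality, $X'^2\le X^2/N=\zeta+gX^2-\Delta$.

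\emph{Proof of \eqref{eq:b2}.} By \eqref{eq:angles} and $\E{h}=0$,
\begin{equation}
Z'=\E{(1-\cos w)\sin u}=\E{\theta(1-\cos u)\sin w},\qquad \theta\triangleq\gamma\,\frac{1+\sec u}{1+\sec w}
\end{equation}
where we used that $\theta=\tan\frac w2/\tan\frac u2$ for $u\ne0$. Since $\tan^2u\le1/\gamma$,
\begin{equation}
1\le\frac{1+\sec u}{1+\sec w}\le\frac{\sec u}{\sec w}=\sqrt{\frac{1+\tan^2u}{1+g\tan^2u}}\le\frac1{\sqrt\gamma}.
\end{equation}
Thus $\gamma\le\theta\le\sqrt\gamma$, and $|Z'-\gamma Z|\le(\sqrt\gamma-\gamma)\rho(1-X)$. Together with \eqref{eq:Zbounds}, this yields
\begin{align}
gZ^2-Z'^2&\le2\gamma|Z|\,|Z'-\gamma Z|\le2\gamma(\sqrt\gamma-\gamma)\rho^2(1-X)^2\nonumber\\
&=\frac{2\sqrt\gamma}{(1+\sqrt\gamma)(1+\gamma)}\cdot\frac{g\zeta(1-X)^2}{1+\gamma}.
\end{align}
The first factor is at most $\frac23$, because $(1+\sqrt\gamma)(1+\gamma)\ge1+\sqrt\gamma+\gamma\ge3\sqrt\gamma$. The second factor is at most $\Delta/4$, because $X\ge\rho$ implies $N\le(1+\gamma)X^2\le(1+\gamma)(1+X)^2/4$.

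\emph{Proof of \eqref{eq:b3}.} By Taylor's formula,
\begin{equation}
R^g=\zeta+gR-g\zeta I,\qquad I\triangleq\int_R^1(t-R)\,t^{-1-\zeta}\,\mathrm{d}t.
\end{equation}
The integrals of $t-R$ and $(t-R)t^{-3}$ over $[R,1]$ are $(1-R)^2/2$ and $(1-R)^2/(2R)$, respectively. H\"older's inequality thus gives $I\le\frac12(1-R)^2R^{-(1+\zeta)/3}$.

Multiplying the two bounds on $|Z|$ in \eqref{eq:Zbounds} and using $\rho(X-\rho)\le X^2/4$, we get $Z^2\le(1-X)X^2/4$. Hence
\begin{equation}
R\ge X^2\,\frac{3+X}4\ge X^{9/4},\qquad 1-R\le(1-X)\Bigl(1+X+\frac{X^2}4\Bigr)\le\frac98(1-X^2).
\end{equation}
It follows that
\begin{equation}
g\zeta I\le\frac{81}{128}\,V(X)\,\Delta,\qquad V(X)\triangleq(g+\zeta X^2)X^{-3(1+\zeta)/4}.
\end{equation}
The function $V$ is convex in $\log X$, so its maximum over $[\rho,1]$ is attained at an endpoint. We have $V(1)=1$. At $X=\rho$ we have $g+\zeta\rho^2=\gamma$, and Bernoulli's inequality gives
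\begin{equation}
V(\rho)^{8/3}=\gamma^{2/3}(1+\gamma)^2\Bigl(1-\frac1{1+\gamma}\Bigr)^{g}\le\gamma^{2/3}(1+2\gamma-\gamma^3)\le2.
\end{equation}
The last step holds because $\gamma^{2/3}(1+2\gamma-\gamma^3)$ equals $2$ at $\gamma=1$ and has the derivative $\frac13\gamma^{-1/3}(2+10\gamma-11\gamma^3)>0$ on $(0,1]$. So $V(X)\le2^{3/8}<1.3$. Since $\frac{81}{128}\cdot1.3<\frac56$, the bound \eqref{eq:b3} follows.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:higher}}\label{app:higher}
The case $\ell=1$ follows from Theorem~\ref{thm:minimax}, since $E_c(b)/(2b)\to0$ as $b\to\infty$. For $\ell\ge3$, the upper bound is $\alpha\le2B$.

For the upper bound at $\ell=2$, let $\nu$ be uniform, let $d=\varepsilon(1,-1,0,\ldots,0)$, and take $\pi=\nu-cd$ and $\mu=\nu+\bar cd$. Exchanging the letters $1$ and $2$ replaces $d$ by $-d$, which by \eqref{eq:mom2} leaves $\nu_2$ unchanged. We have $\mu-\pi=d$ and $\mu-\tilde\pi=\gamma d$. As $P,Q\to\nu$,
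\begin{equation}
B(P,Q)=(1+o(1))\sum_y\frac{(P(y)-Q(y))^2}{8\nu(y)}.
\end{equation}
Hence $B(\tilde\pi,\mu)/B(\pi,\mu)\to\gamma^2$ as $\varepsilon\downarrow0$. Since $B(\tilde\pi,\tilde\mu)=B(\pi,\mu)$, Lemma~\ref{lem:converse} gives the upper bound $\gamma^2$.

We now construct the tests for $\ell\ge2$. For each distribution $\omega$ on $\set{Y}^\ell$, fix distributions $(p,q)$ on $\set{Y}$, not necessarily distinct or of full support, that minimize
\begin{equation}
\|\bar c\,p^{\otimes\ell}+c\,q^{\otimes\ell}-\omega\|_\infty.
\end{equation}
Fix the true pair $(\pi,\mu)$ and a sequence $\omega_k\to\nu_\ell$, with minimizers $(p_k,q_k)$. The minimum tends to zero, so every limit point of $(p_k,q_k)$ has the same $\nu_\ell$ as $(\pi,\mu)$. We shall use the identity \cite[Lemma~2]{Li}
\begin{equation}\label{eq:Bvar}
\min_Q\{D(Q\|P_1)+D(Q\|P_2)\}=2B(P_1,P_2)
\end{equation}
for distributions $P_1$ and $P_2$ of full support.

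For $\ell\ge3$, take the score $s(Q,\omega)=D(Q\|p)$. By \eqref{eq:mom2} and \eqref{eq:mom3}, $p_k\to\pi$, so $s(\cdot,\omega_k)$ converges uniformly to $D(\cdot\|\pi)$. By \eqref{eq:Bvar}, $\Gamma(D(\cdot\|\pi))=2B(\pi,\mu)$. Lemma~\ref{lem:achieve} shows that the test attains this exponent.

For $\ell=2$, let $(p',q')$ be the reflection \eqref{eq:reflection} of $(p,q)$. If $q'$ has a negative entry, take $s(Q,\omega)=D(Q\|p)$. Otherwise, take $s(Q,\omega)=f_{p,q}(Q)$, where
\begin{align}
f_{p,q}(Q)&\triangleq\min\bigl\{D(Q\|p)+\psi(p,q),\;D(Q\|p')+\psi(p',q')\bigr\}\\
\psi(p,q)&\triangleq B(p',q)-\gamma^2B(p,q).
\end{align}
Reflection is an involution, so $f_{p,q}=f_{p',q'}$. To verify the hypothesis of Lemma~\ref{lem:achieve} with $E=2\gamma^2B(\pi,\mu)$, it suffices to consider subsequences along which $(p_k,q_k)$ converges and the same one of the two cases applies. By \eqref{eq:mom2}, the limit is $(\pi,\mu)$ or $(\pi',\mu')$.

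Suppose first that every $q_k'$ has a negative entry. Then the limit is not $(\pi',\mu')$, since otherwise $q_k'$ would converge to $\mu$, which has full support. So $p_k\to\pi$ and $\Gamma(s(\cdot,\omega_k))\to2B(\pi,\mu)\ge E$.

Suppose next that every $q_k'$ is nonnegative. Then $\mu'\ge0$, because $\mu'$ is the limit of either $q_k$ or $q_k'$. Since $\pi$ and $\pi'$ have full support, $s(\cdot,\omega_k)$ converges uniformly to $f_{\pi,\mu}$. For every $Q$, we have $D(Q\|\pi)-f_{\pi,\mu}(Q)\ge-\psi(\pi,\mu)$. Together with \eqref{eq:Bvar}, this gives
\begin{equation}
\Gamma(f_{\pi,\mu})\ge\min\bigl\{2B(\pi,\mu),\;2B(\pi',\mu)+\psi(\pi',\mu')-\psi(\pi,\mu)\bigr\}.
\end{equation}
The second entry of the minimum equals
\begin{equation}
B(\pi',\mu)+B(\pi,\mu')-\gamma^2B(\pi',\mu')+\gamma^2B(\pi,\mu)
\end{equation}
which is at least $2\gamma^2B(\pi,\mu)$ by Lemma~\ref{lem:reflection}. By Lemma~\ref{lem:achieve}, the test therefore has exponent at least $2(1-2c)^2B(\pi,\mu)$ for every pair.\hfill$\blacksquare$

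\begin{thebibliography}{99}

\bibitem{Li}
Y.~Li, S.~Nitinawarat, and V.~V. Veeravalli, ``Universal outlier hypothesis testing,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~7, 2014, arXiv:1302.4776.

\bibitem{Bu}
Y.~Bu, S.~Zou, and V.~V. Veeravalli, ``Linear-complexity exponentially-consistent tests for universal outlying sequence detection,'' \emph{IEEE Trans. Signal Process.}, vol.~67, no.~8, 2019, arXiv:1701.06084.

\bibitem{Diao}
J.~Diao, J.~Wang, and L.~Zhou, ``Exponentially consistent low complexity tests for outlier hypothesis testing,'' arXiv:2505.00558, 2025.

\bibitem{Zhou}
L.~Zhou, Y.~Wei, and A.~Hero, ``Second-order asymptotically optimal outlier hypothesis testing,'' arXiv:2009.03505, 2020.

\bibitem{DiaoSeq}
J.~Diao and L.~Zhou, ``Sequential outlier hypothesis testing under universality constraints,'' arXiv:2404.14221, 2024.

\bibitem{Geiger}
B.~C. Geiger, T.~Koch, J.~Mihaljevi\'c, and M.~Toller, ``Universal outlier hypothesis testing via mean- and median-based tests,'' arXiv:2601.00712, 2026.

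\bibitem{Huber}
P.~J. Huber, ``A robust version of the probability ratio test,'' \emph{Ann. Math. Statist.}, vol.~36, no.~6, 1965.

\bibitem{Feder}
M.~Feder and N.~Merhav, ``Universal composite hypothesis testing: A competitive minimax approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.

\bibitem{Ghai}
U.~Ghai, E.~Hazan, and Y.~Singer, ``Exponentiated gradient meets gradient descent,'' arXiv:1902.01903, 2019.

\bibitem{Majani}
E.~E. Majani and H.~Rumsey, ``Two results on binary-input discrete memoryless channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 1991.

\bibitem{Chen}
W.-N. Chen and I-H. Wang, ``Anonymous heterogeneous distributed detection: Optimal decision rules, error exponents, and the price of anonymity,'' arXiv:1805.03554, 2018.

\bibitem{Tian}
Y.~Tian, M.~Li, and M.~Avella Medina, ``Contaminated multi-task learning with heterogeneity: Fundamental limits and optimal algorithms,'' arXiv:2607.02681, 2026.

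\bibitem{Vandermeulen}
R.~A. Vandermeulen and C.~D. Scott, ``An operator theoretic approach to nonparametric mixture models,'' \emph{Ann. Statist.}, vol.~47, no.~5, 2019.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
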